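# Undoing Selection on Unknown Statistics in Gaussian Low-Rank Meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published studies are selected on their results, so they are not exchangeable with the study for which a prediction is wanted. We show that this selection can be undone when studies report functions whose true values have low rank. The publication rule may be any measurable function of unknown linear combinations of a finite list of standardized statistics. The basis functions, their number and the distribution of the mixing weights are also unknown, and no replications are used. We assume Gaussian estimation errors whose covariance is known up to a reported scale. We also assume that the screened directions meet the signal subspace only at zero, and that the unscreened information, such as the standard error, is relevant to every signal direction. The pre-publication distribution is then identified. If the rule is also *thick*, as two-sided significance filters are, an explicit procedure turns $m$ published studies into $n$ studies within total variation $C\sqrt{n/m}$ of an unselected independent sample, where $C$ depends on the model. Selection thus costs a constant factor in the number of studies, whatever analysis follows. Thickness is necessary for this conclusion, even if the rule is known. As an application, we obtain prediction intervals for a new, unselected study with coverage at least $1-\alpha-O(m^{-1/2})$.

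**Keywords:** conformal prediction; evidence synthesis; file drawer problem; low-rank heterogeneity; publication bias

## 1 Introduction

Meta-analysis is increasingly asked to predict a whole function, such as a conditional average treatment effect, for a population that has not been studied. Shi, Imai and Zhang (2026) propose MetaHunt for this task. They assume that the true study-level functions are mixtures of a few latent basis functions, and they calibrate predictions by treating the target as exchangeable with the source studies. They leave open what can be done when the available studies are not representative.

A main reason for unrepresentativeness is that studies are published or shelved according to their results. This problem is harder for functions than for scalars. A study may have appeared because of its overall effect, a subgroup effect, an interaction, or some combination of these. The meta-analyst knows neither the rule nor the statistics to which it was applied.

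In this paper, we show that the low-rank structure can itself remove the bias. True heterogeneity moves a study within one subspace, and the publication rule reads the study through another. Relative to the Gaussian noise, the published density is a product of two unknown functions on these two unknown subspaces. When the subspaces meet only at zero, a reweighted *pair* of published studies has a reflection symmetry, and finding that reflection separates selection from heterogeneity.

Our results concern Gaussian estimates with a common covariance up to scale, selected through a finite vector of standardized statistics. Under the transversality and relevance conditions of Section 2.3, we prove the following.

1. **Identification.** For every publication rule, the published studies determine the pre-publication law of the true functions, and they determine the rule up to scale. Without transversality, identification fails even if both subspaces are known (Theorem 1).
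2. **Cost.** If the rule is thick, a constant fraction of the published studies can be converted into a nearly unselected independent sample (Theorem 2). If it is not thick, no procedure achieves this for all distributions of the true functions (Theorem 3). Thick rules include those that never publish an insignificant result but give significant results of either sign a fixed chance.
3. **Prediction.** Under a thick rule, conformal prediction applied to the converted studies is valid for an unselected target up to an error of order $m^{-1/2}$ (Corollary 1). Within-study errors need not vanish.

The constants in these results depend on the model, and the procedure requires one sufficiently large tuning constant.

**Related Literature.** Classical selection models specify the screened statistic and restrict the rule or the effect distribution (Iyengar and Greenhouse, 1988; Hedges, 1992; Dear and Begg, 1992). Copas and Jackson (2004) instead bound the bias. Recent work allows nonparametric effects, but takes the rule to be constant on a known set (Chen et al., 2025) or parametric (Vu and Faridani, 2026). Kasumi, Nakano and Hoshino (2026) rely on external data.

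The closest work is that of Andrews and Kasy (2019). They identify a nonparametric rule for a known statistic, using either systematic replications or independence between effects and standard errors. Their replication argument also rests on a symmetry. In our geometry, their equal-variance Gaussian replication design has both subspaces known: the signal lies on the diagonal of the plane, and selection reads the first coordinate. We learn both subspaces, and we need neither replications nor independence. In exchange, we need vector-valued reports with bounded low-rank means. We know of no earlier identification or rate result in which the screened statistics, the rule and the effect distribution are all unknown and the last two are nonparametric.

Learning under unknown truncation has been studied for a single Gaussian or exponential family, with restrictions on the truncation set (Kontonis, Tzamos and Zampetakis, 2019; Lee, Mehrotra and Zampetakis, 2024). Sportisse, Boyer and Josse (2020) use a Gaussian low-rank model to handle nonignorably missing entries. Here entire studies are missing, and their distribution is nonparametric.

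Several of our ingredients are borrowed. Swapping parts of two observations to cancel an unknown factor goes back to Kalbfleisch (1978) and Liang and Qin (2000). Our relevance condition resembles those for instruments in missing data (d'Haultfœuille, 2010) and for auxiliary variables in independent component analysis (Hyvärinen, Sasaki and Turner, 2019). Comparing experiments by simulation follows Le Cam (1964). Lemma A2 adapts the proof of the closed subgroup theorem, and the word "thick" comes from the Logvinenko–Sereda theorem.

## 2 The Setup and Assumptions

A study has a true function $f$ in a separable Hilbert space $\mathcal H$, study-level covariates $W\in\mathbb R^p$ with $p\ge1$, and a noise scale $\sigma$. Its *report* is $(\hat f,\sigma,W)$, where $\hat f$ estimates $f$. We write $Q$ for the joint law of these quantities before the publication decision.

### 2.1 Low-rank assumption

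**Assumption 1 (Low-rank heterogeneity).** There are unknown $K$ and $g_1,\dots,g_K\in\mathcal H$ such that $f=\sum_{j=1}^K\pi_jg_j$ for a random probability vector $\pi$. Moreover, $0<\underline\sigma\le\sigma\le\bar\sigma<\infty$.

The first part is the structure used by Shi, Imai and Zhang (2026). Because $K$ is free, it holds exactly when $f$ is confined to a bounded subset of a finite-dimensional space. No study needs to lie near a basis function.

**Assumption 2 (Gaussian estimation error).** We have $\hat f=f+\sigma\epsilon$, where $\epsilon$ is a centered Gaussian element with known covariance $\Sigma$, independent of $(f,\sigma,W)$.

This is the usual normal approximation for studies that share a design and differ in size.

### 2.2 Selection model

Fix a known continuous linear map $L:\mathcal H\to\mathbb R^d$, normalized so that $L\Sigma L^*=I_d$. Its coordinates span all the statistics that might have been screened. If the report is finite-dimensional and $\Sigma$ is nonsingular, we can take $L$ invertible, so that no linear statistic is excluded. Put $A=\Sigma L^*$ and
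$$
X=L\hat f/\sigma,\qquad \lambda=Lf/\sigma,\qquad U=\bigl(W,\ \sigma,\ (I-AL)\hat f\bigr).
$$
The pair $(X,U)$ is equivalent to the report, since $\hat f=\sigma AX+(I-AL)\hat f$. The Gaussian elements $L\epsilon$ and $(I-AL)\epsilon$ are uncorrelated. Hence, under $Q$,
$$
X=\lambda+e,\qquad e\sim N(0,I_d)\ \text{ independent of }\ \zeta:=(f,U). \tag{1}
$$

**Assumption 3 (Selection).** Given $(\zeta,X)$, a study is published with probability $w(X)$, where $w:\mathbb R^d\to[0,1]$ is unknown, measurable and not almost everywhere zero. We observe the reports of $m$ independent draws from the published law $dP=w(X)\,dQ/\bar w$, where $\bar w=\mathbb E_Qw(X)$.

The rule need not be continuous, monotone or positive. The number of unpublished studies is not observed.

### 2.3 Identifying conditions

The *signal subspace* $\mathcal V\subset\mathbb R^d$ is the linear span of the support of $\lambda$. Its dimension is $k\le K$. Let $\mathcal N$ be the largest subspace of translations that leave $w$ unchanged almost everywhere. The *screened subspace* is $\mathcal E=\mathcal N^\perp$. Both $\mathcal V$ and $\mathcal E$ are unknown, as are their dimensions.

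**Assumption 4 (Transversality).** $\mathcal E\cap\mathcal V=\{0\}$.

For subspaces in general position, this holds exactly when $\dim\mathcal E\le d-k$. Orthogonality is not required, so the screened statistics may be highly informative about the true effects.

**Example 1 (Subgroup effects).** Suppose that each trial reports effects in $d$ subgroups with common shares $p_1,\dots,p_d$, with independent errors of variances $\sigma^2/p_j$. Let $X$ be the vector of subgroup $z$-statistics. The overall $z$-statistic $\sum_j\sqrt{p_j}X_j$ and all interaction contrasts are linear in $X$. If only the overall statistic is screened, Assumption 4 holds provided that no linear combination of the basis functions is a nonzero constant. If the first subgroup is screened too, it holds provided that no nonzero combination is constant on the other subgroups. The analyst need not know which case applies.

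**Assumption 5 (Relevance).** There is no nonzero $u\in\mathcal V$ such that $Q(U\in\cdot\mid X=x+tu)=Q(U\in\cdot\mid X=x)$ for all $x\in\mathbb R^d$ and $t\in\mathbb R$.

Here we use the version of the conditional law given by Bayes' formula. Variation in sample size is often enough for this condition.

**Lemma 1.** *Under Assumptions 1 and 2, Assumption 5 holds if $\sigma$ is not almost surely constant and the conditional support of $f$ given $\sigma$ does not depend on $\sigma$.*

The lemma covers any Dirichlet regression of $\pi$ on $(W,\sigma)$, however strongly the weights depend on $\sigma$. It also covers independence of $f$ and $\sigma$.

## 3 Estimation through Symmetry Hunting

We first explain why the model is identified. We then give the procedure and determine when it loses only a constant fraction of the studies.

### 3.1 Identification

Call a $d\times d$ matrix $\Pi$ a *separator* if
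$$
\Pi^2=\Pi,\qquad \ker\Pi=\mathcal V^\perp,\qquad \operatorname{ran}\Pi\subset\mathcal N .
$$
Assumption 4 says that $\mathcal N+\mathcal V^\perp=\mathbb R^d$, so separators exist. Put $J=I-\Pi$, and swap the $J$-components of two studies:
$$
x_1'=\Pi x_1+Jx_2,\qquad x_2'=\Pi x_2+Jx_1 . \tag{2}
$$
Each study keeps its orthogonal projection on $\mathcal V$, while the two studies trade their screened statistics. Both unknown factors in the density of the pair are therefore unchanged, and only the known Gaussian factor moves.

The swap fixes $x_1+x_2$ and multiplies $x_1-x_2$ by the reflection $2\Pi-I$. For two independent published studies, let
$$
D=X_1-X_2,\qquad \Xi=(X_1+X_2,U_1,U_2).
$$
Let $\nu$ be the law of $(D,\Xi)$ multiplied by $e^{|D|^2/4}$, which cancels the moving Gaussian factor. Define the group
$$
\mathcal G=\{R\in GL_d:\ \nu\text{ is invariant under }(D,\Xi)\mapsto(RD,\Xi)\}.
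$$
This group depends only on the published reports. Lemma A1 shows that the separators are exactly the idempotent matrices of least rank with $2\Pi-I\in\mathcal G$.

Let $H$ be the orthogonal projection on $\mathcal V$, and let $T=HX$ be the denoised statistic. The publication probability given $\zeta$ and $T=t$ is $\rho(t)=\mathbb E\,w(t+(I-H)e)$. Any separator recovers it up to scale, through the identity
$$
\rho(t)/\bar w=\mathbb E_P\exp\{\langle a,X\rangle-|a|^2/2\},\qquad a=J(t-T),\quad t\in\mathcal V. \tag{3}
$$

**Theorem 1 (Identification).** *Fix $\Sigma$ and $L$.*

*(a) If two models satisfying Assumptions 1–5 give the same law to published reports, then they have the same pre-publication law of $(f,\sigma,W)$, and their rules agree almost everywhere up to a constant factor.*

*(b) If a model satisfies Assumptions 1–3 and 5 but not Assumption 4, then another model satisfying Assumptions 1–3 and 5 has the same law of published reports and a different law of unselected reports. It has the same $\mathcal V$, and its rule depends only on the projection on the same $\mathcal E$.*

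### 3.2 The resampling algorithm

To search for the reflection, fix a countable family $S_1,S_2,\dots$ of sets that is closed under intersection, contains the whole space, and generates the Borel sets of the space of $\Xi$. For $\tau\in\mathbb R^d$, put $\varphi_\tau(x)=\exp\{i\langle\tau,x\rangle-|x|^4\}$ and
$$
\Psi(R)(\tau,j)=\mathbb E_P\bigl[e^{|D|^2/4}\varphi_\tau(RD)\mathbf 1\{\Xi\in S_j\}\bigr].
$$
We use the Hilbert norm $\|\Psi\|^2=\sum_j2^{-j}\,\mathbb E_{\tau\sim N(0,I)}|\Psi(\tau,j)|^2$. For matrices, $\|\cdot\|$ is the operator norm.

> **Algorithm 1 (Symmetry hunting and resampling).**
>
> **Input:** $m\ge6$ published reports and a constant $B\ge1$. Form three disjoint folds of size $2\lfloor m/6\rfloor$, and set $\gamma=2B^2/(1+2B^2)$.
>
> **1. Find the reflection.** Estimate $\Psi$ by the average $\hat\Psi$ over disjoint pairs in the first fold. Let $\hat\Pi$ minimize
> $$\|\hat\Psi(2\Pi-I)-\hat\Psi(I)\|+m^{-1/4}\operatorname{rank}\Pi$$
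> over $\{\Pi:\Pi^2=\Pi,\ \|I-\Pi\|\le B\}$. Let $\hat H$ be the orthogonal projection on $\hat{\mathcal V}=(\ker\hat\Pi)^\perp$. Put $\hat J=I-\hat\Pi$ and $T_i=\hat HX_i$.
>
> **2. Estimate the publication probability.** For $t\in\hat{\mathcal V}$ and $i$ in the second fold, put $a_i=\hat J(t-T_i)$ and
> $$\omega_i=\mathbf 1\{|T_i-\gamma t|\le1\}\exp\{\langle a_i,X_i\rangle-|a_i|^2/2\}.$$
> Let $\hat s(t)$ be the projection of $\sum_i\omega_i\hat J^\top(X_i-a_i)/\sum_i\omega_i$ on the ball of radius $B$, with $0/0=0$. Let $\hat\ell(t)$ be $\int_0^1\langle\hat s(vt),t\rangle\,dv$, truncated to $[-B,B]$.
>
> **3. Thin and refresh.** Retain study $i$ of the third fold with probability $e^{-B-\hat\ell(T_i)}$. Replace its $X_i$ by $X_i^*=T_i+(I-\hat H)e_i^*$, with independent $e_i^*\sim N(0,I_d)$.
>
> **Output:** the reports corresponding to the retained pairs $(X_i^*,U_i)$.

Step 2 estimates the gradient of $\log\rho$ by a localized form of (3). The window is centered at $\gamma t$ because few studies lie near a distant point $t$. The value of $\gamma$ balances this scarcity against the variance of the exponential weight.

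Step 3 makes two corrections. Thinning corrects which studies are seen, and refreshing replaces the selected noise outside the signal subspace. Only study-level reports are used.

### 3.3 The cost of selection

We call $w$ *thick along $\mathcal V$* if, for some radius $b<\infty$,
$$
\inf_{t\in\mathcal V}\int_{|x-t|\le b}w(x)\,dx>0 .
$$

**Example 2 (Significance filters).** Suppose that $w(x)\ge w_0>0$ whenever $|\langle u,x\rangle|\ge z_0$, for some unit vector $u$ and threshold $z_0$. Then $w$ is thick, whatever it does elsewhere. In particular, it may discard all insignificant results and strongly favor one sign. A rule that vanishes on a half-space $\{\langle u,x\rangle<z_0\}$ with $u\not\perp\mathcal V$ is not thick.

**Theorem 2 (A constant fraction of the studies is recovered).** *Suppose that Assumptions 1–5 hold and that $w$ is thick along $\mathcal V$. There is $B_0$, depending only on $w$ and $\mathcal V$, such that the following holds for each $B\ge B_0$, with constants $c,C>0$ that depend on the model, $B$ and the sets $S_j$, but not on $m$ or $n$.*

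*Given the first two folds and the number $n^*$ of retained studies, these studies, together with their true functions, are independent draws from a law $\hat Q$ determined by the first two folds. Moreover,*
$$
\mathbb E\,\chi^2(\hat Q\,\|\,Q)\le C/m,\qquad \Pr(n^*<cm)\le Ce^{-cm}.
$$
*Consequently, for every $n\ge1$, the first $n$ retained studies (completed arbitrarily if $n^*<n$) have a joint law within total variation $C\sqrt{n/m}$ of $Q^{\otimes n}$.*

Suppose that some method succeeds with probability $1-\alpha$ on $n$ unselected studies. By Theorem 2, it succeeds with probability at least $1-\alpha-\delta$ on the output of Algorithm 1 once $m\ge C^2n/\delta^2$. The method may be basis hunting, a weight model, a test or a treatment rule, and it needs no new analysis.

The next theorem shows that thickness is the exact condition.

**Theorem 3 (Thickness is necessary).** *Suppose that a model satisfies Assumptions 1–5 and that $w$ is not thick along $\mathcal V$. Consider any randomized procedures that map $m$ reports to $n$ reports. They may depend on $w$ and $\mathcal V$. There is a model satisfying Assumptions 1–5, with the same $w$ and $\mathcal V$, such that for every integer $j\ge1$,*
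$$
\limsup_{m\to\infty}\ \mathrm{TV}\bigl(\text{output with }n=\lfloor m/j\rfloor,\ \ n\text{ independent unselected reports}\bigr)\ge1/3 .
$$

## 4 Conformal Prediction

Let the target be an independent draw from $Q$, with covariates $W_0$, true function $f^{(0)}$ and future estimate $\hat f^{(0)}$. Let $\Phi$ be a continuous linear functional on $\mathcal H$, such as an average or subgroup effect, and put $v^2=\operatorname{Var}\Phi(\epsilon)$.

Split the retained reports $(\hat f^{*(i)},\sigma_i,W_i)$ at random. Train any predictor, for example MetaHunt, on one part. Use the other part to construct two split conformal intervals at level $1-\alpha$, each equal to $\mathbb R$ if there are too few studies.

- The interval $C_\alpha(W_0)$ is calibrated on the responses $\Phi(\hat f^{*(i)})$.
- The interval $C'_\alpha(W_0)$ is calibrated on $\Phi(\hat f^{*(i)})+v(\bar\sigma^2-\sigma_i^2)^{1/2}z_i$ and then translated by $-v\bar\sigma z_0$.

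Here $z_0,z_1,\dots$ are independent standard normal variables, and $\bar\sigma$ is taken as known.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$
\Pr\{\Phi(\hat f^{(0)})\in C_\alpha(W_0)\}\ge1-\alpha-\frac C{\sqrt m},\qquad
\Pr\{\Phi(f^{(0)})\in C'_\alpha(W_0)\}\ge1-\alpha-\frac C{\sqrt m}.
$$
*In addition, the average $\bar f$ of the retained functions, set to zero if there are none, satisfies $\mathbb E\|\bar f-\mathbb E_Qf\|^2\le C/m$.*

Coverage refers to all studies, including those that would not have been published. The second interval is randomized, and we make no claim that its length is optimal.

## 5 Concluding Remarks

Low-rank heterogeneity was proposed as a way to share information across studies. Under our assumptions, it also identifies publication bias when the screened statistics are unknown, and thickness determines whether correction costs only a constant factor.

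The results have several limitations. First, transversality must be defended on substantive grounds. The construction for Theorem 1(b) applies to any nonzero $u\in\mathcal V$, so the data cannot confirm the assumption. In Example 1, it fails if the overall effect is screened and sites can differ by a pure level shift. Second, we assume exactly Gaussian errors with proportional covariances, which excludes arbitrary biased learners and general covariate shift. Third, we do not cover manipulation of results or selection that depends on $f$ beyond $X$. Finally, our constants are not shown to be uniform over models and may be large. Step 1 is a nonconvex problem, and we report no numerical experiments.

Two directions seem most useful. One is to allow a different covariance in each study, in which case the swaps no longer belong to one matrix group. The other is to find the reflection in time polynomial in $d$.

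## A Proofs

### A.1 Notation and proof strategy

Lemmas A1–A3 identify and estimate a separator. Lemmas A4 and A5 use it to recover the publication probability. We state the lemmas, deduce the theorems, and then prove the lemmas. Constants $c,C$ may change from line to line. They never depend on $m$, $n$, $t$ or the data.

Let $M$ bound $|\lambda|$. Let $\phi_\Theta$ be the $N(0,\Theta)$ density, with $\phi=\phi_I$, and let $H_{\mathcal N}$ be the orthogonal projection on $\mathcal N$. By Fubini's theorem, $w(x)=\mathbb E\,w((I-H_{\mathcal N})x+H_{\mathcal N}e)$ almost everywhere. We use this version, which is exactly invariant along $\mathcal N$.

Define
$$
F(x\mid U)=\mathbb E_Q[e^{\langle x,\lambda\rangle-|\lambda|^2/2}\mid U],\qquad F_S(x)=\mathbb E_Q[\mathbf 1\{U\in S\}F(x\mid U)],
$$
and write $F$ for $F_S$ when $S$ is the whole space. Relative to Lebesgue measure times the $Q$-law of $U$, the pair $(X,U)$ has density $\phi(x)F(x\mid U)$ under $Q$. Thus $Q(U\in S\mid X=x)=F_S(x)/F(x)$. Since $\lambda$ is bounded and lies in $\mathcal V$, these functions are real analytic in $x$ and invariant along $\mathcal V^\perp$.

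The separators form the affine set
$$
\{\Pi:\ \Pi H=\Pi,\ H\Pi=H,\ H_{\mathcal N}\Pi=\Pi\}.
$$
Given an idempotent $\hat\Pi$, let $\Pi$ be the nearest separator in Frobenius norm, and put $\eta=\|\hat\Pi-\Pi\|$. The matrices $\Pi^\top$ and $\hat\Pi^\top$ are idempotent with ranges $\mathcal V$ and $\hat{\mathcal V}$. Hence
$$
\|(I-\hat H)H\|\le\eta,\qquad\|(I-H)\hat H\|\le\eta,\qquad\|\hat H-H\|\le2\eta. \tag{A1}
$$
When $\hat\Pi$ is given, we write
$$
T=\hat HX,\qquad\delta=(I-\hat H)\lambda,\qquad\bar\rho(x)=\mathbb E\,w(x+(I-\hat H)e).
$$
Then $|\delta|\le M\min(\eta,1)$. Under $Q$,
$$
X=T+\delta+\xi,\qquad \xi\sim N(0,I-\hat H)\ \text{ independent of }(\zeta,T). \tag{A2}
$$

By Assumption 4, the smallest eigenvalue $\theta$ of $\Theta=I-H+H_{\mathcal N}$ is positive. Put $\hat\Theta=I-\hat H+H_{\mathcal N}$. If $\eta\le\theta/4$, its eigenvalues lie in $[\theta/2,2]$. Invariance of $w$ along $\mathcal N$ then gives
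$$
\rho=w*\phi_\Theta,\qquad\bar\rho=w*\phi_{\hat\Theta}. \tag{A3}
$$
In particular, $\bar\rho$ is positive, smooth and invariant along $\mathcal N$. Its first two derivatives are bounded in terms of $\theta$ and $d$.

Suppose that $w$ is thick. Then (A3) bounds $\bar\rho$ below on the convex tube $\mathcal T=\{x:\operatorname{dist}(x,\mathcal V)\le2\}$, uniformly over $\eta\le\theta/4$. We can therefore choose $B_0=B_0(w,\mathcal V)\ge1$ such that some separator $\Pi_0$ has $\|I-\Pi_0\|\le B_0$ and
$$
-B_0\le\log\bar\rho\le0,\qquad|\nabla\log\bar\rho|\le B_0,\qquad\|\nabla^2\log\bar\rho\|\le B_0\quad\text{on }\mathcal T \tag{A4}
$$
whenever $\eta\le\theta/4$.

### A.2 Lemmas

Assumptions 1–5 are in force in this subsection.

**Lemma A1.** *Every separator satisfies $2\Pi-I\in\mathcal G$. Conversely, if $\Pi$ is idempotent and $2\Pi-I\in\mathcal G$, then $\operatorname{rank}\Pi\ge k$, and equality implies that $\Pi$ is a separator.*

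**Lemma A2.** *Let $\mathcal R$ be a compact set of matrices with $R^2=I$. There are $c,C>0$ with the following property. If $R\in\mathcal R$ and $\|\Psi(R)-\Psi(I)\|\le c$, then some $R'\in\mathcal G$ satisfies $R'^2=I$ and $\|R-R'\|\le C\|\Psi(R)-\Psi(I)\|$.*

**Lemma A3.** *If some separator is feasible in Step 1, then $\mathbb E\eta^2\le C/m$.*

**Lemma A4.** *Fix $\hat\Pi$ with $\eta\le\theta/4$, and let $t\in\hat{\mathcal V}$. Put*
$$
a=\hat J(t-T),\quad \Lambda=e^{\langle a,X\rangle-|a|^2/2},\quad V=\hat J^\top(X-a),\quad \Delta=\delta+(\Pi-\hat\Pi)(t-T).
$$
*Then*
$$
\begin{aligned}
\mathbb E_Q[w(X)\Lambda\mid\zeta,T]&=e^{\langle a,\delta\rangle}\bar\rho(t+\Delta),\\
\mathbb E_Q[w(X)\Lambda V\mid\zeta,T]&=e^{\langle a,\delta\rangle}\bar\rho(t+\Delta)\,\hat J^\top\{\delta+\nabla\log\bar\rho(t+\Delta)\}.
\end{aligned}
$$

Call $t\in\hat{\mathcal V}$ *admissible* if $\eta(M+1+|t|)\le1$, and put $\ell(t)=\log\{\bar\rho(t)/\bar\rho(0)\}$.

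**Lemma A5.** *Suppose that $w$ is thick and $B\ge B_0$. Condition on a first fold with $\eta\le\theta/4$. For every admissible $t$,*
$$
\mathbb E|\hat\ell(t)-\ell(t)|^2\le C(\eta^2+1/m)\exp\{\gamma|t|^2/2+C|t|\}.
$$

### A.3 Proof of Theorem 1

(a) The two models have the same $\mathcal G$. By Lemma A1, they have the same separators, and hence the same $\mathcal V$.

Apply Lemma A4 with $\hat\Pi=\Pi$, so that $\delta=\Delta=0$. Taking expectations gives (3). The models therefore share the function $\rho/\bar w$ on $\mathcal V$, which is positive by (A3).

The $P$-law of $(T,U)$ has density $\rho(T)/\bar w$ relative to its $Q$-law, so the models share the latter. Under $Q$, the remainder $X-T$ is $N(0,I-H)$ and independent of $(T,U)$. Thus they share the $Q$-law of the report, and also $w/\bar w=dP/dQ$. Finally, for $h\in\mathcal H$,
$$
\mathbb E_Q[e^{i\langle h,f\rangle}\mid\sigma,W]=e^{\sigma^2\langle h,\Sigma h\rangle/2}\,\mathbb E_Q[e^{i\langle h,\hat f\rangle}\mid\sigma,W],
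$$
which determines the law of $(f,\sigma,W)$.

(b) Take a nonzero $u\in\mathcal E\cap\mathcal V$. Define a new latent law by
$$
\mathbb E'g(f,\sigma,W)\ \propto\ \sum_\pm\mathbb E_Q\Bigl[g(f\pm\sigma Au,\sigma,W)\,e^{(|\lambda\pm u|^2-|\lambda|^2)/2}\Bigr],
$$
and generate estimates by Assumption 2. The new functions are bounded and lie in a finite-dimensional space, so Assumption 1 holds.

Because $LA=I$, the shift replaces $\lambda$ by $\lambda\pm u$ and leaves $(I-AL)f$ unchanged. The signal subspace is still $\mathcal V$. Moreover,
$$
F'_S(x)=c\cosh\langle u,x\rangle\,F_S(x)
$$
for all $S$, with one constant $c$. The law of unselected reports has thus changed, whereas the law of $U$ given $X$ has not. In particular, Assumption 5 still holds. The rule $w'(x)=w(x)/\cosh\langle u,x\rangle$ takes values in $[0,1]$, is invariant along $\mathcal N$, and gives the original published law. ∎

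### A.4 Proof of Theorem 2

**Step 1: The law of a retained study.** Condition on the first two folds. Studies in the third fold are processed independently, and each is retained with probability at least $e^{-2B}$. This proves the independence claim. Hoeffding's inequality gives the bound on $n^*$.

By (A2), the publication probability given $(\zeta,T)$ is $\bar\rho(T+\delta)$. Under $\hat Q$, the pair $(\zeta,T)$ therefore has density $h/\mathbb E_Qh$ relative to its $Q$-law, where
$$
h=\bar\rho(T+\delta)e^{-\hat\ell(T)},\qquad 0\le h\le e^B,\qquad\mathbb E_Qh\ge e^{-B}\bar w .
$$
Given $(\zeta,T)$, the remaining component is $N(0,I-\hat H)$ under $\hat Q$ and $N(\delta,I-\hat H)$ under $Q$. Hence
$$
1+\chi^2(\hat Q\|Q)=\frac{\mathbb E_Q[h^2e^{|\delta|^2}]}{(\mathbb E_Qh)^2}\le e^{M^2\min(\eta,1)^2}\,(1+C\operatorname{Var}_Qh). \tag{A5}
$$
In particular, $\chi^2(\hat Q\|Q)\le C$ for every realization of the first two folds.

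**Step 2: The variance of $h$.** Suppose that $\eta\le\theta/4$. If $T$ is admissible, then $T$ and $T+\delta$ lie in $\mathcal T$ by (A1). We can write
$$
h=\bar\rho(0)\exp\{\log\bar\rho(T+\delta)-\log\bar\rho(T)+\ell(T)-\hat\ell(T)\}.
$$
By (A4), the exponent is bounded by $3B$ in absolute value, and
$$
|h-\bar\rho(0)|\le C\{\eta+|\hat\ell(T)-\ell(T)|\}.
$$
By Markov's inequality, $T$ is inadmissible with $Q$-probability at most $C\eta^2$. Its $Q$-density on $\hat{\mathcal V}$ is at most $e^{-|t|^2/2+M|t|}$. Since $\gamma<1$, the bound in Lemma A5 is integrable against this density. Averaging over the second fold gives
$$
\mathbb E\operatorname{Var}_Qh\le\mathbb E\,\mathbb E_Q\{h-\bar\rho(0)\}^2\le C(\eta^2+1/m).
$$

**Step 3: Conclusion.** Lemma A3 gives $\mathbb E\eta^2\le C/m$, and hence $\Pr(\eta>\theta/4)\le C/m$. Together with (A5), this proves $\mathbb E\chi^2(\hat Q\|Q)\le C/m$.

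For $n\le cm$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound the required total variation by
$$
\Pr(n^*<n)+\mathbb E\sqrt{n\chi^2(\hat Q\|Q)/2}\le C\sqrt{n/m}.
$$
For $n>cm$, the bound holds after increasing $C$. ∎

### A.5 Proof of Theorem 3

By (A3), for every $b$ and $t$,
$$
\rho(t)\le C\int_{|x-t|\le b}w(x)\,dx+\Pr\{|N(0,\Theta)|>b\}.
$$
Failure of thickness therefore implies $\inf_{\mathcal V}\rho=0$. In particular, $k\ge1$.

**Step 1: A family of models.** Choose a covariate value $W_*$ that has probability zero in the given model. For a probability measure $G$ on the closed unit ball of $\mathcal V$, define a model as follows. With probability $1/2$, draw from the given model. Otherwise set $W=W_*$, $\sigma=\bar\sigma$ and $f=\bar\sigma A\lambda$, with $\lambda\sim G$. Keep the rule $w$.

Assumptions 1–4 hold with the same $\mathcal V$. Assumption 5 holds because conditioning further on $W\ne W_*$ returns the original law of $U$ given $X$. On $\{W=W_*\}$, we have $(I-AL)f=0$, so the report depends on $\lambda$ only through $T=HX$.

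Let $Q_G$ and $P_G$ be the unselected and published laws of a report. By Scheffé's lemma, both are continuous from the weak topology on $G$ to total variation. Let $\mathcal F_{j,l}$ be the set of $G$ for which the procedure with $n=\lfloor m/j\rfloor$ has error at most $1/3$ for all $m\ge l$. This set is closed in a compact metric space. By Baire's theorem, it suffices to show that every $\mathcal F_{j,l}$ has empty interior.

Suppose that one has nonempty interior. Let $G_0$ be uniform on the ball. The interior contains some $G$ with $G\ge\kappa G_0$ and $\kappa>0$, because such measures are dense.

**Step 2: A perturbation that publication hides.** For bounded $\psi$ with $\int\psi\,dG_0=0$, the measure $G_s=G+s\psi G_0$ is a probability measure for small $s$. We have $dQ_{G_s}/dQ_G=1+s\,r_\psi$, where
$$
r_\psi=\mathbf 1\{W=W_*\}\frac{\int e^{-|T-\lambda|^2/2}\psi(\lambda)\,dG_0(\lambda)}{\int e^{-|T-\lambda|^2/2}\,dG(\lambda)}
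$$
is bounded and has mean zero.

These scores are dense among the mean-zero functions $\mathbf 1\{W=W_*\}g(T)$ in $L^2(Q_G)$. To see this, note that the density of $T$ given $W=W_*$ is at least a constant times the standard Gaussian density on $\mathcal V$. Thus $\lambda\mapsto\mathbb E\,g(\lambda+He)$ is finite and continuous. If $g$ is orthogonal to all the scores, this function is constant on the ball. Completeness of the Gaussian location family makes $g$ constant, and hence zero.

For any $\beta>0$, the set $\{t\in\mathcal V:\rho(t)<\beta\}$ is open and nonempty. Approximating a mean-zero function of norm one supported there, we obtain a score $r=r_\psi$ with
$$
\mathbb E_{Q_G}r^2=1,\qquad\mathbb E_{P_G}r^2=\mathbb E_{Q_G}[\rho(T)r^2]/\bar w_G\le2\beta/\bar w_G,
$$
where $\bar w_G$ is the publication rate under $G$.

**Step 3: Contradiction.** Put $n=\lfloor m/j\rfloor$ and $s=10/\sqrt n$. For large $m$, both $G$ and $G_s$ lie in $\mathcal F_{j,l}$.

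Under $Q_G^{\otimes n}$, the statistic $n^{-1/2}\sum_ir_i$ has mean $0$ and variance $1$. Under $Q_{G_s}^{\otimes n}$, it has mean $10$ and, for large $m$, variance at most $2$. Chebyshev's inequality at the threshold $5$ gives $\mathrm{TV}(Q_G^{\otimes n},Q_{G_s}^{\otimes n})\ge0.88$.

On the other hand,
$$
\chi^2(P_{G_s}\|P_G)=\frac{s^2\operatorname{Var}_{P_G}r}{(1+s\,\mathbb E_{P_G}r)^2},
$$
so $\limsup_m m\chi^2(P_{G_s}\|P_G)\le200j\beta/\bar w_G$. For small $\beta$ and large $m$, Pinsker's inequality gives $\mathrm{TV}(P_G^{\otimes m},P_{G_s}^{\otimes m})\le0.1$. A randomized map cannot increase total variation. Thus $0.88\le1/3+0.1+1/3$, which is false. ∎

### A.6 Proof of Corollary 1

Condition on the first two folds and on $n^*$. If the target were drawn from $\hat Q$, it would be exchangeable with the calibration studies. Split conformal prediction would then cover its response with probability at least $1-\alpha$ (Vovk, Gammerman and Shafer, 2005). Drawing it from $Q$ changes this probability by at most $\mathrm{TV}(\hat Q,Q)$, whose mean is at most $C/\sqrt m$. This proves the first bound.

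The same argument applies to the augmented response. Under $Q$, that response has the same joint law with $W_0$ as $\Phi(f^{(0)})+v\bar\sigma z_0$. This proves the second bound.

For the mean function, the Cauchy–Schwarz inequality and (A5) give
$$
\|\mathbb E_{\hat Q}\hat f-\mathbb E_Qf\|^2\le\chi^2(\hat Q\|Q)\,\mathbb E_Q\|\hat f\|^2,\qquad
\mathbb E_{\hat Q}\|\hat f\|^2\le C(\mathbb E_Q\|\hat f\|^4)^{1/2}.
$$
The mean squared error is therefore at most $C\,\mathbb E\chi^2(\hat Q\|Q)+C\,\mathbb E[1/\max(n^*,1)]\le C/m$. ∎

### A.7 Proof of Lemmas

**Proof of Lemma 1.** Let $\mathcal S$ be the common support, so that $\mathcal V=\operatorname{span}L\mathcal S$. Take a nonzero $u\in\mathcal V$. After changing its sign if necessary, $b=\max_{f\in\mathcal S}\langle u,Lf\rangle$ is positive. Choose $s_1<s_2$ such that $\{\sigma\le s_1\}$ and $\{\sigma\ge s_2\}$ both have positive probability, and choose $b'\in(b/s_2,b/s_1)$. For $t>0$,
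$$
F_{\{\sigma\ge s_2\}}(tu)\le e^{tb/s_2},\qquad F_{\{\sigma\le s_1\}}(tu)\ge ce^{tb'}.
$$
The ratio of the conditional probabilities of the two events is positive and tends to zero as $t\to\infty$. It is therefore not constant along $u$. ∎

**Proof of Lemma A1.** We have $|x_1|^2+|x_2|^2=(|x_1+x_2|^2+|x_1-x_2|^2)/2$, and $|\det(2\Pi-I)|=1$ for idempotent $\Pi$. Thus $2\Pi-I\in\mathcal G$ if and only if, almost everywhere,
$$
\prod_{i=1}^2w(x_i)F(x_i\mid U_i)=\prod_{i=1}^2w(x_i')F(x_i'\mid U_i), \tag{A6}
$$
with $x_i'$ as in (2). For a separator, $x_i'-x_i\in\mathcal V^\perp$, while $x_1'-x_2$ and $x_2'-x_1$ lie in $\mathcal N$. This proves (A6).

Conversely, assume (A6). Integrate over $U_2$ and over $U_1\in S$, and divide by the same identity with $S$ the whole space. We obtain
$$
(F_S/F)(x_1)=(F_S/F)\bigl(x_1+J(x_2-x_1)\bigr)
$$
almost everywhere on $\{w(x_1)w(x_2)>0\}$. This set has positive measure, so the identity holds everywhere by analyticity.

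Thus every $F_S/F$ is invariant along $\operatorname{ran}J=\ker\Pi$. It is also invariant along $\mathcal V^\perp$, and hence along $H\ker\Pi$. Assumption 5 forces $\ker\Pi\subset\mathcal V^\perp$, so $\operatorname{rank}\Pi\ge k$.

Suppose that the rank is $k$, so that $\ker\Pi=\mathcal V^\perp$. The positive factors $F$ cancel in (A6). For almost all $t_i\in\operatorname{ran}\Pi$ and $y_i\in\mathcal V^\perp$,
$$
w(t_1+y_1)w(t_2+y_2)=w(t_1+y_2)w(t_2+y_1).
$$
Integrate $t_2$ and $y_2$ against independent Gaussians. This gives $w(t+y)=w_1(t)w_2(y)$ almost everywhere, for bounded nonnegative functions that are not almost everywhere zero.

Let $u\in\operatorname{ran}\Pi$. By Assumption 4, $u-y_0\in\mathcal N$ for some $y_0\in\mathcal V^\perp$. Hence
$$
w_1(t+u)w_2(y-y_0)=w_1(t)w_2(y)\quad\text{almost everywhere}.
$$
Taking the essential supremum over $y$ gives $w_1(t+u)=w_1(t)$ for almost every $t$. So $w$ is invariant along $\operatorname{ran}\Pi$, which means that $\operatorname{ran}\Pi\subset\mathcal N$. ∎

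**Proof of Lemma A2.** On a compact subset of $GL_d$, we have $|RD|\ge c|D|$. Therefore
$$
\bigl|\partial_R^\beta\{e^{|D|^2/4}\varphi_\tau(RD)\}\bigr|\le C_\beta(1+|\tau|)^{|\beta|} \tag{A7}
$$
for every multi-index $\beta$, uniformly in $D$. It follows that $\Psi$ is a smooth Hilbert-valued map.

Let $\nu_j=\nu(\cdot\times S_j)$, so that $\Psi(R)(\tau,j)=\int\varphi_\tau(Rx)\,d\nu_j(x)$. Uniqueness of Fourier transforms and the choice of the sets $S_j$ give $\mathcal G=\{R:\Psi(R)=\Psi(I)\}$. Also, $\Psi(Rg)=\Psi(R)$ for all $g\in\mathcal G$.

*Infinitesimal symmetries are exact symmetries.* Let $\mathfrak g$ be the kernel of the derivative of $\Psi$ at $I$. For $Y\in\mathfrak g$,
$$
\int\langle\nabla\varphi(x),Yx\rangle\,d\nu_j(x)=0 \tag{A8}
$$
for all $j$ and all $\varphi=\varphi_\tau$, by continuity in $\tau$. If $\varphi\in C_c^\infty$, Fourier inversion of $\varphi e^{|x|^4}$ writes $\varphi=\int q(\tau)\varphi_\tau\,d\tau$ with $q$ rapidly decreasing. By Fubini's theorem, (A8) extends to $\varphi$.

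Applying (A8) to $\varphi\circ e^{sY}$ shows that $\int\varphi(e^{sY}x)\,d\nu_j(x)$ has zero derivative in $s$. Hence $e^{sY}\in\mathcal G$ for all $s$.

*Distance to the group.* Let $\mathfrak m$ be a complement of $\mathfrak g$ in the space of matrices. The derivative of $\Psi$ is injective on $\mathfrak m$, so $\|\Psi(e^Z)-\Psi(I)\|\ge c\|Z\|$ for small $Z\in\mathfrak m$.

Fix $g_0\in\mathcal G$. By the inverse function theorem, each $R$ near $g_0$ equals $e^Ze^Yg_0$ with small $Z\in\mathfrak m$ and $Y\in\mathfrak g$. Then $g=e^Yg_0$ lies in $\mathcal G$, and $\Psi(R)=\Psi(e^Z)$. Writing $\varepsilon=\|\Psi(R)-\Psi(I)\|$, we obtain
$$
\|R-g\|\le C\|Z\|\le C\varepsilon. \tag{A9}
$$
The case $g_0=I$ also shows that every element of $\mathcal G$ near $I$ is $e^Y$ for a small $Y\in\mathfrak g$.

Cover the compact set $\mathcal R\cap\mathcal G$ by finitely many such open neighborhoods. On the rest of $\mathcal R$, $\varepsilon$ is bounded away from zero. Thus every $R\in\mathcal R$ with small $\varepsilon$ satisfies (A9) for some $g\in\mathcal G$, with a single constant.

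*Rounding to a reflection.* Since $R^2=I$, the element $g^2\in\mathcal G$ is within $C\varepsilon$ of $I$. Hence $g^2=e^Y$ with $Y\in\mathfrak g$ small. This $Y$ is given by the logarithmic series of $g^2$, so it commutes with $g$ and has norm at most $C\varepsilon$. The matrix $R'=ge^{-Y/2}$ lies in $\mathcal G$, satisfies $R'^2=I$, and is within $C\varepsilon$ of $R$. ∎

**Proof of Lemma A3.** The feasible set is compact and contains $I$. On it the rank equals the trace, so the criterion is continuous and has a measurable minimizer. Let $\mathcal R$ be the corresponding set of matrices $2\Pi-I$, and put
$$
Z_m=4\sup_{R\in\mathcal R}\|\hat\Psi(R)-\Psi(R)\|.
$$

Cover $\mathcal R$ by finitely many cubes whose closures lie in $GL_d$. On each cube, Sobolev's inequality bounds the supremum by a constant times the sum of the integrated norms of the derivatives of order at most $d^2$. By (A7), each derivative of $\hat\Psi-\Psi$ is an average of $\lfloor m/6\rfloor$ independent, centered, bounded Hilbert-valued variables. Its norm has fourth moment at most $C/m^2$. Therefore $\mathbb EZ_m^4\le C/m^2$ and $\Pr(Z_m\ge m^{-1/4})\le C/m$.

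Let $\varepsilon=\|\Psi(2\hat\Pi-I)-\Psi(I)\|$. Comparing $\hat\Pi$ with a feasible separator gives
$$
\varepsilon+m^{-1/4}(\operatorname{rank}\hat\Pi-k)\le Z_m. \tag{A10}
$$
Suppose that $Z_m<m^{-1/4}$. Then $\operatorname{rank}\hat\Pi\le k$ and $\varepsilon\le(k+1)m^{-1/4}$. For large $m$, Lemma A2 provides an idempotent $\Pi'$ with $2\Pi'-I\in\mathcal G$ and $\|\hat\Pi-\Pi'\|\le C\varepsilon<1/d$.

The traces of the two matrices differ by less than one, so their ranks agree. By Lemma A1, both ranks equal $k$ and $\Pi'$ is a separator. Now (A10) gives $\varepsilon\le Z_m$, so $\eta\le CZ_m$.

For small $m$, or when $Z_m\ge m^{-1/4}$, we use that $\eta$ is bounded. Taking expectations proves the lemma. ∎

**Proof of Lemma A4.** The range of $\hat J$ is $\hat{\mathcal V}^\perp$. Thus $a\in\hat{\mathcal V}^\perp$ and $\hat J^\top T=0$. By (A2),
$$
\Lambda=e^{\langle a,\delta\rangle}e^{\langle a,\xi\rangle-|a|^2/2}.
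$$
The last factor shifts $\xi$ by $a$. With $x=T+\delta+a$, the two conditional expectations are therefore
$$
e^{\langle a,\delta\rangle}\bar\rho(x)\qquad\text{and}\qquad e^{\langle a,\delta\rangle}\,\mathbb E_\xi[w(x+\xi)\hat J^\top(\delta+\xi)].
$$
Differentiating the Gaussian density along $\hat{\mathcal V}^\perp$ gives $\mathbb E_\xi[w(x+\xi)\hat J^\top\xi]=\hat J^\top\nabla\bar\rho(x)$. Finally, $x=t+\Delta-\Pi(t-T)$, and $\bar\rho$ is invariant along $\operatorname{ran}\Pi\subset\mathcal N$. ∎

**Proof of Lemma A5.** Use the notation of Lemma A4. Put $\omega=\mathbf 1\{|T-\gamma t|\le1\}\Lambda$ and $s(t)=\mathbb E_P[\omega V]/\mathbb E_P\omega$. On the window $|T-\gamma t|\le1$, admissibility gives
$$
|a|\le B\{(1-\gamma)|t|+1\},\qquad|\Delta|\le\eta(M+1+|t|)\le1,\qquad|\langle a,\delta\rangle|\le BM .
$$
By (A1), both $t$ and $t+\Delta$ lie in $\mathcal T$.

*Bias.* By Lemma A4, $s(t)$ is a weighted average of the vectors $\hat J^\top\{\delta+\nabla\log\bar\rho(t+\Delta)\}$. A gradient $y$ of $\log\bar\rho$ is orthogonal to $\mathcal N$, so $\hat J^\top y=y+(\Pi-\hat\Pi)^\top y$. It follows from (A4) that
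$$
|s(t)-\nabla\log\bar\rho(t)|\le C\eta(1+|t|),\qquad|s(t)|\le C. \tag{A11}
$$

*Variance.* Let $p(t)=Q(|T-\gamma t|\le1)$. Since $|\lambda|\le M$, we have $p(t)\ge c\exp\{-\gamma^2|t|^2/2-C|t|\}$. Lemma A4 and (A4) give $\mathbb E_P\omega\ge c\,p(t)$.

Shifting $\xi$ by $2a$ gives
$$
\mathbb E_Q[\Lambda^2(1+|V|^2)\mid\zeta,T]=e^{2\langle a,\delta\rangle+|a|^2}\,\mathbb E_\xi\bigl[1+|\hat J^\top(\delta+\xi+a)|^2\bigr].
$$
We have $dP/dQ\le1/\bar w$, and our choice of $\gamma$ gives $\gamma^2/2+B^2(1-\gamma)^2=\gamma/2$. Hence
$$
\kappa(t):=\frac{\mathbb E_P[\omega^2(1+|V|^2)]}{(\mathbb E_P\omega)^2}\le C\exp\{\gamma|t|^2/2+C|t|\}. \tag{A12}
$$

*The ratio.* Let bars denote averages over the second fold. By Chebyshev's inequality, the event $\bar\omega<\mathbb E_P\omega/2$ has probability at most $C\kappa(t)/m$. On that event, $|\hat s(t)-\nabla\log\bar\rho(t)|\le2B$. On its complement, projection on the ball can only reduce the error, so
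$$
|\hat s(t)-\nabla\log\bar\rho(t)|\le\frac{2\,\bigl|\overline{\omega(V-s(t))}\bigr|}{\mathbb E_P\omega}+|s(t)-\nabla\log\bar\rho(t)|.
$$
The average in the numerator has mean zero. By (A11) and (A12),
$$
\mathbb E|\hat s(t)-\nabla\log\bar\rho(t)|^2\le C(\eta^2+1/m)\exp\{\gamma|t|^2/2+C|t|\}.
$$

Every point $vt$ with $0\le v\le1$ is admissible, and $\ell(t)=\int_0^1\langle\nabla\log\bar\rho(vt),t\rangle\,dv$. Apply Jensen's inequality along this segment, and absorb the factor $|t|^2$ into the exponential. Since $|\ell(t)|\le B$ by (A4), the final truncation does not increase the error. ∎
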